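\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,listings}
\usepackage[colorlinks]{hyperref}
\lstdefinestyle{slp}{basicstyle=\ttfamily\footnotesize,breaklines=true,
 breakatwhitespace=true,breakindent=0pt,numbers=none}
\newcommand{\FMM}[2]{\ensuremath{\langle #1{\times}#1{\times}#1{:}#2\rangle}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bigO}[1]{\mathcal{O}\!\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\newenvironment{sm}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Recursive \FMM{4}{48} matrix multiplication with leading constant 5}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
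We multiply two $n\times n$ matrices, for $n$ a power of $4$ and over any ring in which $2$ is invertible, with $5\,n^{\log_4 48}+\bigO{n^{2.695}}$ operations, using a \FMM{4}{48} algorithm at every level of the recursion. The previous constant was $5+\frac23$. The gain comes from rotating the algorithm from one level to the next. Over a field, the constant $5$ is optimal for bilinear programs that recurse down to scalars through \FMM{4}{48} algorithms in which no two products share a factor, even up to scaling. This class contains the whole de Groote orbit of the algorithm we use. With a single $4\times4$ base case and square changes of basis, we also lower the constant from $6+\frac{13}{32}$ to $6+\frac{9}{32}$.
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the constant $\lambda$ in the cost $(\lambda+o(1))\,n^{\log_4 48}$ of matrix multiplication algorithms built recursively from $48$-product formulas for $4\times4$ matrices.

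Such a formula was found over the complex numbers in~\cite{alphaevolve}, and over all rings containing $\frac12$ in~\cite{DPS}. Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y~\cite{DPSST} evaluate one with $204$ linear operations. Sidebottom~\cite{Side201,SideMix} has since reported $201$. The corresponding constants are
\begin{equation}
1+\frac{204}{48-16}=7.375\qquad\text{and}\qquad 1+\frac{201}{48-16}\approx7.281.
\end{equation}
Smaller constants come from the alternative bases of~\cite{KS,BS}, which move part of the work into lower-order terms. With square and with rectangular changes of basis, respectively, \cite{DPSST} reaches
\begin{equation}\label{eq:previous}
1+\frac{173}{48-16}=6+\frac{13}{32}\qquad\text{and}\qquad
1+\frac43+\frac43+2=5+\frac23 .
\end{equation}
The four summands on the right account for the products, the two inputs and the output. To our knowledge, $5+\frac23$ is the smallest constant obtained so far for these recursions.

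The analogous question is settled for $2\times2$ matrices and $7$ products. The best constant is $6$ without a change of basis~\cite{Probert,Bshouty}. The constant $5$ was reached in~\cite{CH,KS}, and alternative bases cannot improve on it~\cite{KS,BS}. Some other algorithms, whose products share factors, admit the constant $2$~\cite{BS}. Bounds for large base cases are given in~\cite{AY}.

We show here that both terms $\frac43$ in~\eqref{eq:previous} can be replaced by $1$, for a total cost of
\begin{equation}
(1+1+1+2)\,n^{\log_4 48}+\bigO{n^{2.695}}\approx 5\,n^{2.7925}.
\end{equation}
We also prove that no choice of straight-line programs, of bases, or of points in the de Groote orbit lowers this constant, as long as the recursion is carried down to scalars.

\subsection{Context: \texorpdfstring{\FMM{4}{48}}{<4x4x4:48>} algorithms and their cost}

A \FMM{q}{r} \emph{decomposition} is a triple $(\mat U,\mat V,\mat W)$ of $r\times q^2$ matrices whose rows, read as linear forms on $q\times q$ matrices, satisfy
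\begin{equation}\label{eq:trace}
\tr(ABC)=\sum_{i=0}^{r-1}u_i(A)\,v_i(B)\,w_i(C).
\end{equation}
To obtain $AB$, one applies $\mat U$ to $A$ and $\mat V$ to $B$, forms the $r$ products $u_i(A)v_i(B)$, and applies $\mat W\T$ to them. This gives the entries of $AB$ in transposed order. If the coefficients lie in $\mathbb Z[\frac12]$, the algorithm is valid over every ring containing $\frac12$, commutative or not.

A \emph{bilinear program} for the decomposition consists of these $r$ products and of three linear straight-line programs (\textsc{slp}s), for $\mat U$, $\mat V$ and $\mat W\T$. Its \emph{cost} is the number of products, additions and scalings by constants. Subtractions count as additions. Changes of basis are part of the \textsc{slp}s, so their cost is always included.

Copies and sign changes are free. Charging for negations, as~\cite{DPSST} does, adds at most $n^2$ to the cost of an $n\times n$ product: store every value up to a known sign, and correct the $n^2$ outputs at the end. No leading constant is affected.

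We call a decomposition \emph{separated} if, in each of its three matrices, the rows are non-zero and pairwise non-proportional.

\subsection{Contributions: lowering the leading constant to 5}

The construction rests on three observations.
\begin{itemize}
\item In the decomposition of~\cite{DPSST}, some rows of the third matrix are sums of two other rows, and so cost a single addition. This is used for the output in~\cite[Sections~4.3 and~4.4]{DPSST}. Agarwal~\cite{Agarwal} shows, for the family of~\cite{LWH}, that only one of the three matrices has such relations.
\item The three matrices may be permuted cyclically~\cite{HM}. If this is done from one level to the next, each of the three resulting Kronecker products contains the favourable matrix in a third of its factors.
\item The factors of a Kronecker product may be applied in any order, and the three products need not use the same order. Each can therefore \emph{end} with its favourable factors, and these last steps determine the leading term.
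\end{itemize}
Multiplying the three rotations of an algorithm is the classical way to make a rectangular algorithm square~\cite{HM}. Changing the algorithm between levels is also standard, see e.g.~\cite{BBDLS,SideMix}. The new point is that rotating an algorithm that is already square lets the decomposition technique of~\cite{BS} exploit one short relation on all three sides.

Our results are the following, for $n=4^k$. The first three hold over any ring containing $\frac12$.
\begin{enumerate}
\item A bilinear program with $48^k$ products costs $5\cdot48^k+\bigO{n^{2.695}}$ (Theorem~\ref{thm:main}). For every $n\ge16$ it is cheaper than both the $201$-operation recursion and the algorithm with constant $5+\frac23$ (Corollary~\ref{cor:finite}).
\item With one $4\times4$ base case, no rotation, and square changes of basis, $169$ residual operations suffice instead of $173$ (Theorem~\ref{thm:square}).
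\item With no change of basis, larger base cases give constants tending to $5$ (Corollary~\ref{cor:regular}).
\item Over a field, any bilinear program for a recursion down to scalars through separated \FMM{4}{48} decompositions costs at least $5\cdot48^k-4n^2$ (Theorem~\ref{thm:lower}). The optimal constant is in fact $5$ for every separated square decomposition in which one matrix has three dependent rows (Theorem~\ref{thm:general}).
\end{enumerate}
Table~\ref{tab:summary} collects the constants. We do not improve the count of $201$ for an isolated $4\times4$ product.

\begin{table}[htbp]
\centering
\begin{tabular}{llcc}
\toprule
Strategy & Base case & Earlier & Here\\
\midrule
Regular & $4\times4$ & $7.38$~\cite{DPSST}, $7.28$~\cite{Side201} & --\\
Regular & $16\times16$ & -- & $6.65$\\
Regular & $64\times64$ & -- & $6.11$\\
Square alternative basis & $4\times4$ & $6.41$~\cite{DPSST} & $6.28$\\
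Rectangular alternative basis & $4\times4$ (here with rotations) & $5.67$~\cite{DPSST} & $\mathbf 5$\\
\midrule
Lower bound & any separated \FMM{4}{48} & -- & $\mathbf 5$\\
\bottomrule
\end{tabular}
\caption{Constants in front of $n^{\log_4 48}$, rounded to two decimals.}\label{tab:summary}
\end{table}

\section{Rotated and canonical tensor decompositions}

\subsection{Rotation and composition}

We identify matrices of order $qq'$ with the tensor product of the spaces of matrices of orders $q$ and $q'$. The following facts are classical.

\begin{lemma}\label{lem:compose}
Let $(\mat U,\mat V,\mat W)$ be a \FMM{q}{r} decomposition.
\begin{enumerate}
\item Its \emph{rotation} $(\mat V,\mat W,\mat U)$ is a \FMM{q}{r} decomposition.
\item For each $i<r$, take a \FMM{q'}{r'} decomposition with rows $u_{ij},v_{ij},w_{ij}$. Then the rows $u_i\otimes u_{ij}$, $v_i\otimes v_{ij}$, $w_i\otimes w_{ij}$ form a \FMM{qq'}{rr'} decomposition, called the \emph{composition}.
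\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\tr(ABC)=\tr(CAB)$. By trilinearity, it suffices to check the second on $A\otimes A'$, $B\otimes B'$, $C\otimes C'$. Summing over $j$ and then over $i$ gives $\tr(ABC)\tr(A'B'C')$, which is the trace of the product of these three matrices.
\end{proof}

When the $r$ inner decompositions are equal, the three matrices of the composition are Kronecker products.

By an \emph{isotropy}~\cite{deGroote} we mean any combination of the following operations on~\eqref{eq:trace}: a substitution $(A,B,C)\mapsto(XAY^{-1},YBZ^{-1},ZCX^{-1})$; the substitution $(A,B,C)\mapsto(B\T,A\T,C\T)$; a rotation; a reordering of the terms; and a rescaling of the three forms of a term by constants whose product is $1$.

\subsection{The canonical decomposition}

We start from the matrices $\mat L,\mat R,\mat P$ of~\cite[Section~2.2 and Table~3]{DPSST}, and set $\mat Q=\mat P\T$. The rows of $\mat L$ are written $l_0,\dots,l_{47}$ and those of $\mat Q$ are written $c_0,\dots,c_{47}$. The programs of Section~\ref{sec:slp} specify both matrices completely. We take two facts from~\cite{DPSST}.
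\begin{itemize}
\item[(F1)] These matrices multiply $4\times4$ matrices over $\mathbb Z[\frac12]$. In our notation, $(\mat L,\mat R,\mat M)$ is a \FMM{4}{48} decomposition, where $\mat M$ has rows $C\mapsto c_i(C\T)$. Thus $\mat M$ is $\mat Q$ with its columns permuted.
\item[(F2)] $\mat R$ equals $\mat L$ up to permutations and sign changes of rows and columns.
\end{itemize}
The substitution behind (F2) is
\[
A_{1j}=(-1)^jB_{j3},\qquad A_{2j}=(-1)^jB_{j1},\qquad A_{3j}=-(-1)^jB_{j2},\qquad A_{4j}=(-1)^jB_{j4}.
\]
Hence any program for $\mat L$ serves for $\mat R$, and any program for $\mat Q$ serves for $\mat M$.

\begin{lemma}\label{lem:separated}
Over every field of characteristic other than $2$, the decomposition $(\mat L,\mat R,\mat M)$ is separated.
\end{lemma}

\begin{proof}
It suffices to consider $\mat L$ and $\mat Q$. Their non-zero entries belong to $\{\pm\frac12,\pm1,\pm2\}$, so the supports of their rows do not depend on the field. In each matrix the supports are non-empty and pairwise distinct, except for the pairs below. For each pair we display a non-singular $2\times2$ submatrix.
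\[
\begin{array}{c|cccc}
\text{rows} & l_3,\ l_{13} & l_{16},\ l_{46} & c_{17},\ c_{18} & c_{21},\ c_{35}\\
\text{variables} & A_{31},A_{32} & A_{31},A_{32} & C_{41},C_{42} & C_{33},C_{34}\\[3pt]
\text{submatrix} & \begin{sm}-1&-1/2\\1&1\end{sm} & \begin{sm}1&1/2\\1&1\end{sm} & \begin{sm}1&-1\\-1&2\end{sm} & \begin{sm}1&-2\\-1&1\end{sm}
\end{array}
\]
So no two rows of the same matrix are proportional.
\end{proof}

\section{Two-stage straight-line programs}\label{sec:slp}

All our counts come from two standard tools. The first is the transposition principle, see e.g.~\cite{KKB}.

\begin{lemma}\label{lem:transpose}
Let $\mat X$ be a $p\times d$ matrix with no zero row or column. An \textsc{slp} for $\mat X$ with $t$ additions yields an \textsc{slp} for $\mat X\T$ with at most $t+p-d$ additions and no more scalings.
\end{lemma}

\begin{proof}
View the program as an acyclic graph with weighted edges. Attach a new sink to each output, and delete the vertices that reach no sink. The remaining graph has $d$ sources, $p$ sinks and, say, $v$ vertices and $e$ edges. A non-source vertex of in-degree $\delta$ takes $\delta-1$ additions, so $e-v+d\le t$. Each entry of $\mat X$ is the sum, over the paths from a source to a sink, of the products of the edge weights. The reversed graph therefore computes $\mat X\T$, with the same weights and with $e-v+p$ additions.
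\end{proof}

The three matrices of a decomposition have full column rank. Indeed, by~\eqref{eq:trace}, every entry of $A$ is a linear combination of the $u_i(A)$, and likewise for $B$ and $C$. In particular they have no zero column.

The second tool is Yates' evaluation of a Kronecker product~\cite{Yates}. The input of $\mat X_1\otimes\dots\otimes\mat X_k$ is an array with $k$ axes, and $\mat X_j$ is applied along axis $j$. Maps acting on different axes commute. So if each $\mat X_j$ is a product of stages, the stages may be interleaved in any way that respects their order on each axis.

\begin{lemma}\label{lem:rate}
Suppose that an $e\times d$ matrix, with $e>d$, has an \textsc{slp} with $t$ operations. Call $t/(e-d)$ the \emph{rate} of this program. Applying the matrix along one or several axes of length $d$ of an array costs the rate times the increase in the number of entries of the array.
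\end{lemma}

\begin{proof}
For one axis of an array with $N$ entries, the program is run $N/d$ times, and each run increases the number of entries by $e-d$. For several axes, the increases add up.
\end{proof}

We now split $\mat L$ and $\mat Q$ into two stages each, the second of small rate. In all listings, a variable named \texttt{l}$i$ or \texttt{c}$i$ holds exactly the form $l_i$ or $c_i$. Each such assignment is thus an identity, checked by expanding it and comparing with the corresponding row.

\subsection{SLPs for the input matrices}

Listings~\ref{lst:L1} and~\ref{lst:L2} give a factorization $\mat L=\mat L_2\mat L_1$ with inner dimension $17$. They rearrange the program of~\cite[Listing~1]{DPSST}, and keep its total of $57$ operations.

\begin{lstlisting}[style=slp,caption={\textsc{slp} for $\mat L_1$; the 17 outputs are u1, u2 and the 15 forms $l_i$},label=lst:L1]
l7:=A34; l9:=A42; l12:=A43; l15:=A44; l23:=A23;
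l25:=A12; l30:=A24; l35:=A31; l40:=A41; l41:=A14;
t1:=A11+A14; t2:=A21+A24; u1:=(t1+t2)/2; u2:=t1-u1;
t3:=A12+A42; l36:=t3-A22; l45:=t3-A32;
t4:=A23-A43; l22:=t4-A13; l4:=A33-t4;
l43:=(A32+A33-A42+A43)/2;
\end{lstlisting}

\begin{lstlisting}[style=slp,caption={\textsc{slp} for $\mat L_2$},label=lst:L2]
l27:=u1+l25; l8:=u1-l23; l21:=u1-l35; l11:=u2+l40; l0:=u2+l27; l28:=l8-u2;
v1:=l8+l43; l37:=l27-v1;
u3:=l15+l11; u4:=l7-l21; l24:=l4-u4; l34:=l45-u4; l32:=u3-l24; l44:=u3+l34;
l14:=v1-l24; l47:=v1+l34; u5:=l43-l12; u6:=l43+l9; l2:=u5-l14; l42:=u6+l14;
u7:=l37-l36; u8:=l37-l22; l39:=l30-u7; l33:=l41-u8;
l1:=u6-l39; l20:=u5-l33; l38:=u7+l47; l6:=u8-l47;
v2:=l11+l39; l16:=v2-l21; l18:=v2-l33; l31:=l39+l33-l21; l3:=v2-l31;
l19:=u1-l31; l17:=u2+l18; l5:=u3-l18; l10:=u4-l31;
l13:=u5-l3; l46:=u6+l16; l26:=u7+l16; l29:=u8-l3;
\end{lstlisting}

To ease the expansion, put $x_i=A_{i1}+A_{i4}$ and $y_i=A_{i2}+A_{i3}$. The auxiliary values are
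\[
\begin{array}{llll}
\mathtt{u1}=\frac12(x_1+x_2), & \mathtt{u2}=\frac12(x_1-x_2), & \mathtt{u3}=\mathtt{u2}+x_4, & \mathtt{u4}=x_3-\mathtt{u1},\\[3pt]
\mathtt{u5}=\frac12(y_3-y_4), & \mathtt{u6}=\frac12(y_3+y_4), & \mathtt{u7}=y_2-\mathtt{u6}, & \mathtt{u8}=y_1-\mathtt{u5}.
\end{array}
\]
The operation counts are:
\begin{itemize}
\item $13$ additions and $2$ halvings for the $17\times16$ matrix $\mat L_1$, a rate of $15$;
\item $42$ additions for the $48\times17$ matrix $\mat L_2$, a rate of $\frac{42}{31}$.
\end{itemize}

\subsection{SLPs for the transposed output matrix}

Listings~\ref{lst:Q1} and~\ref{lst:Q2} give $\mat Q=\mat Q_2\mat Q_1$ with inner dimension $32$. This is the factorization of~\cite[Section~4.3]{DPSST}, written out in transposed form.

\begin{lstlisting}[style=slp,caption={\textsc{slp} for $\mat Q_1$; the outputs are the 32 forms $c_i$},label=lst:Q1]
c5:=C42; c6:=C13; c7:=C34; c10:=C32; c15:=C44;
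c30:=C24; c32:=C43; c38:=C21; c41:=-C14; c44:=C41;
s1:=C21+C41; s2:=C21+C24; s3:=C13-C14; s4:=C43-C13;
c0:=C11-s1; s5:=C31+s1; c36:=s2-C22; c26:=C23-s2;
c22:=C12-s3; c29:=s3-C11; c28:=C23+s4; c2:=C33-s4;
c14:=c2+s5; s6:=C12+C32-C42; c33:=c41-s6; s7:=c29+c44; s8:=c36-c5;
c11:=c26-s7+c32; c3:=s7+s6-c14-c0; c39:=c10+c38-s8;
s9:=c11+c14; c31:=s9-c22+c36; s10:=c7+s5-c39; c9:=c15+s10; c34:=s10-s8;
s11:=c39-s9-c3; c16:=c33-s11+s9; s12:=c16-c34; c8:=-s12-c33;
s13:=s12-c31-c11; c24:=c3-s13; c27:=s13+c39;
c18:=s11-c38+c6; c21:=c18+s13+s12; c43:=-c21-s11;
\end{lstlisting}

\begin{lstlisting}[style=slp,caption={\textsc{slp} for $\mat Q_2$},label=lst:Q2]
c1:=c39+c30;  c4:=c32-c24;  c12:=c9-c43;  c13:=c29-c3;
c17:=c5-c18;  c19:=c31-c10; c20:=c41-c33; c23:=c8+c28;
c25:=-c27-c0; c35:=-c21-c7; c37:=c22-c36; c40:=c15-c11;
c42:=c14-c2;  c45:=c34-c44; c46:=c16-c26; c47:=c38-c6;
\end{lstlisting}

The operation counts are:
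\begin{itemize}
\item $47$ additions for the $32\times16$ matrix $\mat Q_1$, a rate of $\frac{47}{16}$;
\item $16$ additions for the $48\times32$ matrix $\mat Q_2$, a rate of $1$.
\end{itemize}

\section{Alternative basis}

An alternative basis algorithm~\cite{KS,BS} factors each of its three matrices as $\mat X=\mat X_{\mathrm{alt}}\mat X_{\mathrm{cob}}$. It applies the change of basis $\mat X_{\mathrm{cob}}$ along all axes before it applies the residual matrix $\mat X_{\mathrm{alt}}$. For the output, this program is transposed. We treat square changes of basis first, and then rectangular ones combined with rotations.

\subsection{Square change of basis (inner dimension \texorpdfstring{$d=16$}{d=16})}

The residual programs of~\cite[Section~4.1.2]{DPSST} take $44+44+85$ operations. We save four on the output.

\begin{theorem}\label{thm:square}
Over any ring containing $\frac12$, the decomposition $(\mat L,\mat R,\mat M)$ has $16\times16$ changes of basis whose residual programs take $44+44+81=169$ additions and no scaling. For $n=4^k$, the recursive algorithm costs
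\[
\left(6+\frac{9}{32}\right)n^{\log_4 48}+\bigO{n^2\log n}.
\]
\end{theorem}

\begin{proof}
For $\mat L$, take as new coordinates the outputs of Listing~\ref{lst:L1} other than $l_4$. The first two lines of Listing~\ref{lst:L2} compute $l_{37}$ without using $l_4$. After them, insert the assignment $l_4=l_{45}+l_{43}-l_{37}$. This gives a residual program with $44$ additions. By (F2), the same count holds for $\mat R$.

For $\mat Q$, take as new coordinates the sixteen forms $c_i$ with
\[
i\in\{0,1,4,6,7,10,15,19,20,26,28,29,32,36,45,46\}.
\]
Listing~\ref{lst:Qsq} computes the other $32$ forms and $17$ auxiliary values, with one addition each.

\begin{lstlisting}[style=slp,caption={\textsc{slp} for the square-basis residual matrix of $\mat Q$},label=lst:Qsq]
a1:=c46-c32; a2:=c1-c28; a3:=c0-c20; a4:=c26+c4; a5:=c45-c29;
c14:=a1+a2; c18:=a2+a3; c21:=a4-a5; m1:=a1-a5; a6:=m1+a3; c37:=a4-a6;
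c16:=c26+c46; c24:=c32-c4; c31:=c19+c10;
z1:=c31+c37; c11:=z1-c14; z2:=c31-m1; z3:=m1+c11; c3:=c24-z2; m2:=c3+z1;
b1:=c10+c6; b2:=m2-b1; c17:=b2+c36; c5:=c18+c17; c22:=c37+c36;
b3:=c5-c22; c33:=b3-b1; c8:=-z3-c33; c23:=c8+c28; c30:=a6+c23; c39:=c1-c30;
c27:=c39-z2; c34:=c16-z3; z4:=m2-c39; c43:=z4-c21; c47:=-z4-c18;
b4:=c24-b1; b5:=b3-c24; c2:=c7-b4; c12:=c15+b5;
c42:=c14-c2; c35:=-c21-c7; c40:=c15-c11; c9:=c43+c12; c38:=c47+c6;
c41:=c33+c20; c25:=-c27-c0; c44:=c34-c45; c13:=c29-c3;
\end{lstlisting}

Expanding the assignments in order gives $\mathtt{a6}=c_{30}-c_{23}$, $\mathtt{b2}=c_{17}-c_{36}$, $\mathtt{b4}=c_7-c_2$ and $\mathtt{b5}=c_{12}-c_{15}$. It also gives the following arrays of coefficients of the $C_{ij}$:
\begin{gather*}
\mathtt{m1}=\begin{sm}-1&0&1&-1\\1&-1&1&0\\0&0&1&-1\\1&-1&0&0\end{sm},\quad
\mathtt{m2}=\begin{sm}-1&1&0&0\\0&0&1&-1\\0&1&0&0\\1&-1&1&0\end{sm},\quad
\mathtt{z1}=\begin{sm}1&0&0&1\\0&0&1&-1\\1&0&1&0\\0&0&0&0\end{sm},\\
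\mathtt{z2}=\begin{sm}2&-1&0&1\\0&0&0&0\\1&0&0&1\\-1&1&0&0\end{sm},\quad
\mathtt{z3}=\begin{sm}0&0&0&0\\0&-1&2&-1\\0&0&1&-1\\0&-1&1&0\end{sm},\quad
\mathtt{z4}=\begin{sm}-1&1&0&0\\0&-1&1&0\\0&0&0&0\\1&-2&1&0\end{sm}.
\end{gather*}
With these values, every assignment is a three-term identity between explicit vectors. By Lemma~\ref{lem:transpose}, the transposed program takes at most $49+48-16=81$ additions.

The residual recursion, products included, costs $K_k=48K_{k-1}+169\cdot16^{k-1}$ with $K_0=1$. Hence $K_k=\frac{201}{32}48^k-\frac{169}{32}16^k$. Each change of basis is applied along $k$ axes of an array with $16^k$ entries, which costs $\bigO{k\,16^k}$.
\end{proof}

\subsection{Rotated encodings with inner dimensions \texorpdfstring{$d=17$ and $d=32$}{d=17 and d=32}}

At level $j=0,\dots,k-1$ of the recursion, we now use
\begin{equation}\label{eq:rotation}
(\mat L,\mat R,\mat M),\qquad(\mat R,\mat M,\mat L)\qquad\text{or}\qquad(\mat M,\mat L,\mat R),
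\end{equation}
according to whether $j\equiv0$, $1$ or $2\pmod 3$. For $i=0,1,2$, let $b_i$ be the number of levels with $j\equiv i\pmod3$, and let $a_i=k-b_i$.

\begin{theorem}\label{thm:main}
Let $n=4^k$. Over any ring containing $\frac12$, the recursion~\eqref{eq:rotation} has a bilinear program with $48^k$ products and cost at most
\begin{equation}\label{eq:F}
F_n=5\cdot48^k-46\cdot16^k+\sum_{i=0}^{2}\left(\frac{11}{31}\,48^{a_i}32^{b_i}+\frac{785}{496}\,17^{a_i}32^{b_i}+\frac{193}{16}\,17^{a_i}16^{b_i}\right).
\end{equation}
In particular $F_n=5\,n^{\log_4 48}+\bigO{n^{\gamma}}$, where $\gamma=\log_{64}(48^2\cdot32)<2.695$.
\end{theorem}

\begin{proof}
By (F1) and Lemma~\ref{lem:compose}, the recursion is a decomposition whose three matrices are Kronecker products of $k$ factors. Each level places $\mat M$ in exactly one of them. So, in some order, the three products have $b_0$, $b_1$ and $b_2$ factors $\mat M$, and their other factors are $\mat L$ or $\mat R$.

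Consider a product with $b$ factors $\mat M$ and $a=k-b$ other factors. By (F2), it equals $\mat L^{\otimes a}\otimes\mat Q^{\otimes b}$ up to permutations and signs. Starting from an array with $16^k$ entries, we evaluate it in four phases.
\begin{center}
\begin{tabular}{clcc}
\toprule
Phase & Operation & Rate & Entries afterwards\\
\midrule
1 & $\mat L_1$ along the $a$ axes of $\mat L$ & $15$ & $17^a16^b$\\
2 & $\mat Q_1$ along the $b$ axes of $\mat Q$ & $47/16$ & $17^a32^b$\\
3 & $\mat L_2$ along the $a$ axes of $\mat L$ & $42/31$ & $48^a32^b$\\
4 & $\mat Q_2$ along the $b$ axes of $\mat Q$ & $1$ & $48^k$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{lem:rate}, the cost is
\begin{align*}
G(a,b)&=15\,(17^a16^b-16^k)+\tfrac{47}{16}(17^a32^b-17^a16^b)\\
&\qquad+\tfrac{42}{31}(48^a32^b-17^a32^b)+(48^k-48^a32^b)\\
&=48^k+\tfrac{11}{31}\,48^a32^b+\tfrac{785}{496}\,17^a32^b+\tfrac{193}{16}\,17^a16^b-15\cdot16^k.
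\end{align*}
The third Kronecker product is needed in transposed form. By Lemma~\ref{lem:transpose}, this adds at most $48^k-16^k$ operations. Together with the $48^k$ products, the total is at most
\[
48^k+(48^k-16^k)+\sum_{i=0}^2G(a_i,b_i),
\]
which is~\eqref{eq:F}. Finally $b_i\ge\lfloor k/3\rfloor$, so every term of~\eqref{eq:F} but the first is $\bigO{48^k(2/3)^{k/3}}=\bigO{n^\gamma}$.
\end{proof}

\begin{remark}
The constant $5$ can also be read off a formula like~\eqref{eq:previous}. Three consecutive levels form one \FMM{64}{110592} decomposition. Each of its matrices factors with inner dimension $48^2\cdot32=73728$, and the residual matrix consists of $48^2$ copies of $\mat Q_2$. The constant is therefore
\[
1+\frac{36864+36864+73728}{110592-73728}=5 .
\]
It depends only on Listing~\ref{lst:Q2}. The other three stages affect only lower-order terms.
\end{remark}

The gain is visible at small sizes. Applied recursively, a $201$-operation program costs $F'_n$ below, and the algorithm of~\cite[Section~4.3]{DPSST} costs $F''_n$:
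\[
F'_n=\tfrac{233}{32}48^k-\tfrac{201}{32}16^k,\qquad
F''_n=\tfrac{17}{3}48^k+\tfrac{31}{16}32^k+\tfrac{85}{12}24^k-\tfrac{219}{16}16^k .
\]

\begin{corollary}\label{cor:finite}
For every $n=4^k\ge16$ we have $F_n+n^2<\min(F'_n,F''_n)$. The comparison thus holds even if negations are charged.
\end{corollary}

\begin{proof}
For $2\le k\le5$ the values are as follows.
\begin{center}
\begin{tabular}{rrrr}
\toprule
$n$ & $F'_n$ & $F''_n$ & $F_n$\\
\midrule
$16$ & $15\,168$ & $15\,616$ & $13\,879$\\
$64$ & $779\,520$ & $732\,032$ & $654\,269$\\
$256$ & $38\,240\,256$ & $33\,565\,696$ & $30\,630\,958$\\
$1024$ & $1\,848\,705\,024$ & $1\,550\,950\,400$ & $1\,433\,046\,463$\\
\bottomrule
\end{tabular}
\end{center}
The sum in~\eqref{eq:F}, divided by $48^k$, does not increase with $k$, because no $a_i$ or $b_i$ decreases. At $k=6$ this quotient is less than $0.58$. So $F_n+n^2<5.58\cdot48^k$ for all $k\ge6$, whereas $F'_n$ and $F''_n$ then exceed $\frac{17}{3}48^k$.
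\end{proof}

\subsection{Regular recursion with a larger base case}

\begin{corollary}\label{cor:regular}
Let $q=4^j$ with $j\ge1$. Over any ring containing $\frac12$, there is a block recursion with base case $q\times q$ and no change of basis that costs at most $\lambda_q\,n^{\log_4 48}$ for $n$ a power of $q$, where
\[
\lambda_q=\frac{F_q-16^j}{48^j-16^j},\qquad
\lambda_{16}=\frac{13623}{2048}<6.66,\qquad
\lambda_{64}=\frac{650173}{106496}<6.11,\qquad
\lim_{j\to\infty}\lambda_q=5 .
\]
\end{corollary}

\begin{proof}
Apply the program of Theorem~\ref{thm:main} for order $q$ to blocks. The cost satisfies $T(1)=1$ and $T(n)\le48^j\,T(n/q)+(F_q-48^j)(n/q)^2$. By induction, $T(n)\le\lambda_qn^{\log_4 48}-(\lambda_q-1)n^2$.
\end{proof}

\section{A matching lower bound}

In this section the coefficients lie in a field. Let $\mathcal F$ be a set of \FMM{q}{r} decompositions. We define \emph{recursions over $\mathcal F$} by induction. The recursion of depth $0$ is the product of two scalars. A recursion of depth $k$ is obtained in three steps: apply an isotropy to a member of $\mathcal F$; compose the result with $r$ recursions of depth $k-1$, as in Lemma~\ref{lem:compose}; then apply any isotropy of order $q^k$.

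Every node of the recursion tree may therefore use its own decomposition. The three \textsc{slp}s of a bilinear program for the result are arbitrary, and need not follow the tree.

\subsection{Recursions over separated decompositions}

That each new row needs an operation is observed in~\cite[Section~2.2]{DPSST}. Counting arguments of this kind also underlie the $2\times2$ bounds of~\cite{KS,BS}. We apply the count to the whole recursion at once.

\begin{theorem}\label{thm:lower}
Let $\mathcal F$ be a set of separated \FMM{q}{r} decompositions over a field. Every bilinear program for a recursion of depth $k$ over $\mathcal F$ costs at least
\[
5r^k-4q^{2k},
\]
even if all scalings are free.
\end{theorem}

\begin{proof}
We first show that the recursion is separated. An isotropy permutes the three matrices, reorders and rescales their rows, and multiplies each matrix on the right by an invertible one. So it preserves separation. In a composition of separated decompositions, the rows $u_i\otimes u_{ij}$ are non-zero. Suppose that $u_i\otimes u_{ij}$ and $u_{i'}\otimes u_{i'j'}$ are proportional. Then $u_i$ and $u_{i'}$ are proportional, so $i=i'$. Then $u_{ij}$ and $u_{ij'}$ are proportional, so $j=j'$. The other two matrices are treated in the same way, and separation follows by induction on $k$.

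Let $(\mat U,\mat V,\mat W)$ be the recursion, and put $N=r^k$ and $d=q^{2k}$. Every value of an \textsc{slp} is a scalar multiple of an input or of the result of an addition. The $N$ rows of $\mat U$ span $N$ distinct lines, and the inputs account for at most $d$ of them. So every \textsc{slp} for $\mat U$ has at least $N-d$ additions. The same holds for $\mat V$ and $\mat W$.

Suppose that the \textsc{slp} for $\mat W\T$ has $t$ additions. Lemma~\ref{lem:transpose} gives an \textsc{slp} for $\mat W$ with at most $t+d-N$ additions, so $t\ge2(N-d)$. With the $N$ products, the cost is at least $N+4(N-d)$.
\end{proof}

By Lemma~\ref{lem:separated}, this applies to $\mathcal F=\{(\mat L,\mat R,\mat M)\}$ over any field of characteristic other than $2$. With Theorem~\ref{thm:main}, it shows that the least cost of a full recursion in this de Groote orbit lies between
\[
5\,n^{\log_4 48}-4n^2\qquad\text{and}\qquad5\,n^{\log_4 48}+\bigO{n^{2.695}}.
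\]

\subsection{Other base cases}

A single short relation is enough for the rotation argument.

\begin{theorem}\label{thm:general}
Let $D$ be a \FMM{q}{r} decomposition over a field, with $r>q^2$ and no zero row. Let $s$ be the least size of a linearly dependent set of rows in any one of its three matrices. Let $F^*_k$ be the least cost of a bilinear program for a recursion of depth $k$ over $\{D\}$. Then $F^*_k\le(3s-4+o(1))\,r^k$ as $k\to\infty$. Moreover,
\[
\lim_{k\to\infty}\frac{F^*_k}{r^k}=2\ \text{ if }s=2,\qquad
\lim_{k\to\infty}\frac{F^*_k}{r^k}=5\ \text{ if }s=3,\qquad
\liminf_{k\to\infty}\frac{F^*_k}{r^k}\ge5\ \text{ if }s\ge4 .
\]
\end{theorem}

\begin{proof}
Write $D=(\mat U,\mat V,\mat W)$. A minimal dependency has no zero coefficient. After an isotropy we may therefore assume that $w_0=w_1+\dots+w_{s-1}$. Then $\mat W=\mat W_2\mat W_1$, where $\mat W_1$ consists of the other $r-1$ rows and $\mat W_2$ appends $w_0$. The rate of $\mat W_2$ is $s-2$.

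Rotate $D$ from level to level, as in~\eqref{eq:rotation}. Each of the three Kronecker products has $b\ge\lfloor k/3\rfloor$ factors $\mat W$. First apply $\mat U$, $\mat V$ or $\mat W_1$ along every axis, using any fixed programs. Since $r-1\ge q^2$, the array never has more than $r^k(1-1/r)^b$ entries in this phase. The phase thus costs $\bigO{k\,r^k(1-1/r)^b}=o(r^k)$.

Then apply $\mat W_2$ along the $b$ axes of $\mat W$. By Lemma~\ref{lem:rate}, this costs at most $(s-2)r^k$. The products and the transposition of the third program add at most $2r^k$. The total is at most $\bigl(3(s-2)+2+o(1)\bigr)r^k$, as claimed.

If $s\ge3$, then $D$ is separated and Theorem~\ref{thm:lower} applies. If $s=2$, let $t$ be the number of additions in the output program. Lemma~\ref{lem:transpose} gives $t+q^{2k}-r^k\ge0$, so $F^*_k\ge2r^k-q^{2k}$.
\end{proof}

\begin{remark}
Li, Wang and Hu~\cite{LWH} give a one-parameter family of \FMM{4}{48} decompositions that meets infinitely many orbits. Agarwal~\cite[Theorem~4.3]{Agarwal} considers it at every non-zero parameter, over every field of characteristic other than $2$. He proves that one matrix has pairwise independent rows and $16$ dependent triples, and that in the other two any three rows are independent. Thus $s=3$, and the optimal constant is $5$ for each member. By Theorem~\ref{thm:lower}, mixing members does not lower it.
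\end{remark}

\section{Conclusion}

Rotating a \FMM{4}{48} algorithm between levels, and ordering the three Kronecker products independently, brings the leading constant from $5+\frac23$ to $5$ over any ring containing $\frac12$. Over a field, this is the exact constant for bilinear programs that recurse down to scalars through separated \FMM{4}{48} decompositions. To do better in this way, one would need a $48$-product decomposition with two proportional rows. By Theorem~\ref{thm:general}, the constant would then drop to $2$.

The lower bound does not cover hybrid algorithms, which perform a different number of products. For instance, applying Theorem~\ref{thm:main} to $4\times4$ blocks that are multiplied classically gives the constant $(16\cdot4+112)/48=\frac{11}{3}$, with $\frac43\cdot48^k$ products. The same substitution in the best algorithm of~\cite{DPSST} gives $\frac{35}{9}$.

All our bounds count arithmetic operations only. The four-phase program stores arrays with $48^k$ entries, and we make no claim on running time or numerical accuracy. The least number of linear operations for a single $4\times4$ level remains open, with or without a square change of basis.

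\begin{thebibliography}{99}

\bibitem{Agarwal}
A.~Agarwal.
Certified local rank and uniqueness barriers for a 48-term matrix-multiplication decomposition.
arXiv:2609.13596, 2026.

\bibitem{AY}
J.~Alman and H.~Yu.
Improving the leading constant of matrix multiplication.
arXiv:2410.20538, 2024.

\bibitem{BBDLS}
G.~Ballard, A.~R. Benson, A.~Druinsky, B.~Lipshitz and O.~Schwartz.
Improving the numerical stability of fast matrix multiplication.
\emph{SIAM J. Matrix Anal. Appl.} 37(4), 2016.

\bibitem{BS}
G.~Beniamini and O.~Schwartz.
Faster matrix multiplication via sparse decomposition.
In \emph{SPAA'19}, pages 11--22, 2019.

\bibitem{Bshouty}
N.~H. Bshouty.
On the additive complexity of $2\times2$ matrix multiplication.
\emph{Inform. Process. Lett.} 56(6), 1995.

\bibitem{CH}
M.~Cenk and M.~A. Hasan.
On the arithmetic complexity of Strassen-like matrix multiplications.
\emph{J. Symbolic Comput.} 80, 2017.

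\bibitem{DPS}
J.-G. Dumas, C.~Pernet and A.~Sedoglavic.
A non-commutative algorithm for multiplying $4\times4$ matrices using 48 non-complex multiplications.
arXiv:2506.13242, 2025.

\bibitem{DPSST}
J.-G. Dumas, C.~Pernet, A.~Sedoglavic, J.~Stapleton and P.~Tichavsk\'y.
Fast matrix multiplication via recursive \FMM{4}{48} algorithms into practice.
arXiv:2609.12027, version dated October 5, 2026.

\bibitem{deGroote}
H.~F. de~Groote.
On varieties of optimal algorithms for the computation of bilinear mappings~I. The isotropy group of a bilinear mapping.
\emph{Theoret. Comput. Sci.} 7:1--24, 1978.

\bibitem{HM}
J.~Hopcroft and J.~Musinski.
Duality applied to the complexity of matrix multiplication and other bilinear forms.
\emph{SIAM J. Comput.} 2(3), 1973.

\bibitem{KKB}
M.~Kaminski, D.~G. Kirkpatrick and N.~H. Bshouty.
Addition requirements for matrix and transposed matrix products.
\emph{J. Algorithms} 9(3), 1988.

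\bibitem{KS}
E.~Karstadt and O.~Schwartz.
Matrix multiplication, a little faster.
In \emph{SPAA'17}, pages 101--110, 2017.

\bibitem{LWH}
X.~Li, Y.~Wang and S.~Hu.
Substitution and quotient of the isotropy group action.
arXiv:2607.15069, 2026.

\bibitem{alphaevolve}
A.~Novikov et al.
AlphaEvolve: A coding agent for scientific and algorithmic discovery.
arXiv:2506.13131, 2025.

\bibitem{Probert}
R.~L. Probert.
On the additive complexity of matrix multiplication.
\emph{SIAM J. Comput.} 5(2), 1976.

\bibitem{Side201}
G.~Sidebottom.
201 operations for rank-48 $4\times4$ matrix multiplication over rings containing $1/2$.
Preprint, 2026. Quoted here from~\cite{SideMix}.

\bibitem{SideMix}
G.~Sidebottom.
Fast matrix multiplication: mixing fast, accurate schemes over a vendor GEMM, chosen by a calibrated planner.
arXiv:2611.38484, 2026.

\bibitem{Yates}
F.~Yates.
\emph{The Design and Analysis of Factorial Experiments}.
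Imperial Bureau of Soil Science, 1937.

\end{thebibliography}
\end{document}
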